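# Sensitivity analysis for principal ignorability in small matched sets: attenuation, sharp bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Complier and noncomplier average causal effects are often estimated under principal ignorability (PI), with a sensitivity analysis indexed by an odds ratio or a mean ratio $\rho$. Estimated sensitivity curves have been observed to be too flat in finite samples. We ask how much of this error no method can remove when covariates are controlled through $N$ matched sets, each with $m$ treated and $k$ control units. Under PI, pairs identify the effects. For $\rho>1$ no fixed set size does, and the loss is governed by Yule's coefficient $\omega=(\sqrt\rho-1)/(\sqrt\rho+1)$. With the mean ratio, the unidentified component lies in an interval of width $\omega^m$ times the control mean, and this width is attained. With the odds ratio, we determine the width up to absolute constants. We construct an estimator that attains the minimax exponent at every $\rho$, and find the exact constant $c^*$ such that root-$N$ estimation requires $c^*\log N$ units per arm. We also give, in closed form, the sharp range of the odds ratio sensitivity curve given only the results of the PI-based analysis. We apply this bound to published results from the JOBS II study.

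## 1 Introduction

With one-sided noncompliance, the population consists of two principal strata [2]: *compliers*, who take the treatment when it is offered, and *noncompliers*, who do not. Stratum membership is hidden in the control arm. *Principal ignorability* (PI) [3,4] resolves this by assuming that, given covariates, the two strata have the same mean outcome under control. Nguyen, Stuart, Scharfstein and Ogburn [1] developed sensitivity analyses in which these means differ by, for example, an odds ratio (OR) or a mean ratio (MR).

They also reported a finite-sample pattern. Their estimated sensitivity curves were too flat, bootstrap averages were flatter, and double bootstrap averages were flatter again. This attenuation makes conclusions look less sensitive to PI than they are. They offered a heuristic explanation and applied a bootstrap correction.

The pattern points to a tension. PI is most credible when conditioning is fine, as within families, small sites or closely matched sets. Fine conditioning, however, leaves few units from which to learn each principal score. The main analysis tolerates this, because it needs only one treated and one control unit per set. How many units does the *sensitivity analysis* need, and how much of its error is unavoidable?

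### 1.1 Our contribution

We answer this question for the OR, generalized OR and MR analyses of [1], with no model for the principal score or the outcome mean.

First, we prove the attenuation pattern for matched sets (Proposition 1). Second, we determine what is identified. Proposition 2 gives the sharp range of the OR curve given the main analysis alone, for any covariates. Proposition 3 gives the largest width of the identified set for every set size. Third, we determine what can be estimated. Proposition 4 and Corollary 1 give the minimax exponent and the exact set size threshold for root-$N$ estimation. The threshold changes form at $\rho=25/9$ for the OR and at $\rho=9$ for the MR. Finally, randomizing the set size removes the bias exactly (Proposition 5).

The rates for the OR rest on a factorization of its identification formula on the arcsine scale (Lemma 1).

### 1.2 Related work

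The closest work is [1], whose MR analysis builds on Ding and Lu [4]. Chen, Harhay and Li [6] and Park, Lu and Yang [7] recently derived sharp bounds under set-valued relaxations of PI. All of these methods need consistently estimated principal scores, which small sets do not provide. Proposition 2 is in the spirit of the E-value [8]. Unlike the principal E-value of [6], it needs no covariate-specific quantities.

Ours is an incidental parameter problem [9]. For nonlinear panels, Chernozhukov et al. [10] showed that identified sets can shrink exponentially with panel length. Moment theory gives bounds for segregation indices in small units [11] and for average effects in the fixed effects logit model [12]. We borrow from [12] the strategy of estimating a polynomial approximation and bounding its bias. Beyhum et al. [13] construct estimators with exponentially small bias in more general panel models. For the sensitivity functionals, we add the exact base of the exponential, matching lower bounds, and the point at which variance overtakes identification as the obstacle.

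Pairing polynomial approximation with moment matching is a standard method [14,15], and [16] characterizes minimax risks for linear functionals of a mixing distribution through a modulus of continuity. Estimation of a binomial mixing distribution itself is studied in [17,18], and iterated bootstrap correction in the binomial model in [19]. We also use Chebyshev's best approximation of a simple pole (see [21]), the beta-binomial spectrum (see [22]), and randomized telescoping sums [23]. To our knowledge, the factorization (4), the bound in Proposition 2 and the sharp rates are new.

Section 2 describes the setting and Section 3 treats existing estimators. Sections 4 and 5 cover identification and estimation. Section 6 collects further topics, Section 7 revisits JOBS II, and Section 8 concludes. All proofs are in the Appendix.

## 2 Setting, estimands, and PI-based identification

### 2.1 Estimands and sensitivity assumptions

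Let $X$ denote covariates, $C$ the complier indicator, and $Y_0,Y_1\in[0,1]$ the potential outcomes under assignment to control and to treatment. Write
$$\pi_c:=\mathrm P(C=c),\qquad U:=\mathrm P(C=1\mid X),\qquad V:=\mathrm E[Y_0\mid X],\qquad \mu_{0c}(X):=\mathrm E[Y_0\mid X,C=c].$$
Here $U$ is the principal score. With $\nu:=\mathrm E[CY_0]$, the complier and noncomplier average causal effects (CACE and NACE) are
$$\Delta_1=\frac{\mathrm E[CY_1]-\nu}{\pi_1},\qquad \Delta_0=\frac{\mathrm E[(1-C)Y_1]-\mathrm E[Y_0]+\nu}{\pi_0}.$$
Every term except $\nu$ is the mean of a variable observed in one arm, so we focus on $\nu$. We consider the following assumptions, each imposed where $0<U<1$.

- **A3 (PI):** $\mu_{01}(X)=\mu_{00}(X)$.
- **A4-OR:** $\mu_{01}(X)\{1-\mu_{00}(X)\}=\rho\,\mu_{00}(X)\{1-\mu_{01}(X)\}$.
- **A4-MR:** $\mu_{01}(X)=\rho\,\mu_{00}(X)$.

The labels follow [1]. For a non-binary outcome, A4-OR is their generalized OR assumption with the outcome rescaled to $[0,1]$. Exchanging the two strata replaces $\rho$ by $1/\rho$, so we take $\rho>1$ throughout.

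Under PI, $\nu$ equals $\nu^{\rm PI}:=\mathrm E[UV]$. Under A4, solving $U\mu_{01}+(1-U)\mu_{00}=V$ gives $\nu=\mathrm E[g(U,V)]$ [1], where
$$g^{\rm MR}(u,v)=v\,q(u),\qquad q(u):=\frac{\rho u}{1+(\rho-1)u},\tag{1}$$
$$g^{\rm OR}(u,v)=\frac{u+v}2+\frac{1-\beta}{2(\rho-1)},\qquad \beta:=\sqrt{1+2(\rho-1)(u+v-2uv)+(\rho-1)^2(u-v)^2}.\tag{2}$$
The function $g^{\rm OR}$ is Plackett's copula [20].

### 2.2 Matched sets and the identification challenge

**A5 (matched sets).** There are $N$ independent sets. Each draws a value of $X$ and, given $X$, draws $m+k$ independent members. Of these, $m\ge1$ are randomly assigned to treatment and reveal $(C,Y_1)$. The other $k\ge1$ reveal $Y_0$.

Here $X$ stands for everything the members share, measured or not. The analyst uses only set membership, and the law of $(U,V)$ is not modeled.

Let $P(u,v)$ be a polynomial of *bidegree* at most $(m,k)$, meaning degree at most $m$ in $u$ and $k$ in $v$. Define a statistic $\widehat P$ of one set by replacing each monomial $u^av^b$ with the average of all products of $a$ distinct treated members' $C$ and $b$ distinct controls' $Y_0$. Then
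$$\mathrm E[\widehat P\mid X]=P(U,V).$$
In particular, pairs identify $\nu^{\rm PI}$. The difficulty is that (1) and (2) are not polynomials.

## 3 Attenuation of existing estimators

Let $\hat U_i$ be the complier proportion among the treated in set $i$, and $\hat V_i$ the mean outcome of its controls. Suppose the nuisance models are saturated in set membership. Then the outcome regression and influence function based estimators of [1] all estimate $\nu$ by
$$\hat\nu^{(0)}:=\frac1N\sum_{i=1}^N g(\hat U_i,\hat V_i),$$
because residuals sum to zero within each set. The main analysis uses $\hat\nu^{\rm PI}:=N^{-1}\sum_i\hat U_i\hat V_i$.

Let $\hat\nu^{(j)}$ be the conditional mean of $\hat\nu^{(0)}$ after $j$ nested rounds of resampling within each arm of each set. The $j$-fold bootstrap correction is $\sum_{l=0}^j(-1)^l\binom{j+1}{l+1}\hat\nu^{(l)}$.

**Proposition 1 (Attenuation).** *Assume A5 and either A4-OR or A4-MR.*

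*(i) We have $\nu\ge\mathrm E[\hat\nu^{(0)}]\ge\nu^{\rm PI}$. For every dataset, $\hat\nu^{(0)}\ge\hat\nu^{(1)}\ge\hat\nu^{(2)}\ge\cdots$, and this sequence converges to $\hat\nu^{\rm PI}$.*

*(ii) Let $\kappa=1-1/m$ for the MR, and $\kappa=(1-1/m)(1-1/k)$ for the OR with a binary outcome. Hold the law of $(U,V)$ fixed. The slope in $\rho$ of $\mathrm E[\hat\nu^{(j)}]$ at $\rho=1$ is $\kappa^{j+1}$ times the true slope. The $j$-fold correction misses a fraction $(1-\kappa)^{j+1}$ of the true slope.*

Part (i) is the ordering observed in [1]. With pairs, the estimated curve is exactly flat and the bootstrap corrects nothing.

*Remark 1.* The heuristic in [1] uses the monotonicity of $g(u,v)/u$ in $u$. Our proof uses the stronger fact that $g$ is concave in each argument.

## 4 Identification under the sensitivity assumptions

### 4.1 What the main analysis determines

Let $\tau^{\rm PI}_{0c}$ be the PI-based value of $\mathrm E[Y_0\mid C=c]$. A PI-based analysis determines the table with entries $T_{c1}:=\pi_c\tau^{\rm PI}_{0c}$ and $T_{c0}:=\pi_c(1-\tau^{\rm PI}_{0c})$, that is,
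$$(T_{11},T_{10},T_{01},T_{00})=\mathrm E\big[\big(UV,\;U(1-V),\;(1-U)V,\;(1-U)(1-V)\big)\big].$$
In pairs with a binary outcome, $T$ is the joint law of the treated member's compliance and the control's outcome. The next result does not need A5, so it also covers the usual setting with regression adjustment.

**Proposition 2 (Sharp range given the main analysis).** *Suppose $T$ has positive entries, and let*
$$D:=\min(T_{11}T_{00},\,T_{10}T_{01}),\qquad a:=\min(T_{11},T_{00},\sqrt D),\qquad b:=\min(T_{10},T_{01},\sqrt D).$$
*Let $\bar h$ be the unique root in $(0,b)$ of*
$$(a+h)(D/a+h)=\rho\,(b-h)(D/b-h).$$
*Under A4-OR, the values of $\nu$ compatible with $T$ form exactly the interval $[\nu^{\rm PI},\nu^{\rm PI}+\bar h]$. Each value is attained with a binary outcome and a covariate taking at most five values.*

Thus the smallest OR that can lower the CACE by $h/\pi_1$, for $0<h<b$, is
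$$\rho_{\min}(h)=\frac{(a+h)(D/a+h)}{(b-h)(D/b-h)}.$$
A reader can compute this from a published table.

### 4.2 What larger sets determine

Let $\omega:=(\sqrt\rho-1)/(\sqrt\rho+1)$ be Yule's coefficient of colligation [5]. Put
$$u=\frac{1+\cos\psi}2,\qquad v=\frac{1+\cos\phi}2,\qquad f(\theta):=|1-\omega e^{i\theta}|.$$
Then $\cos j\psi$ is a (Chebyshev) polynomial of degree $j$ in $u$.

**Lemma 1 (The identification formulas on the arcsine scale).**
$$q(u)=\frac{1+\omega}2+\frac{1-\omega^2}2\sum_{j\ge1}(-\omega)^{j-1}\cos j\psi,\tag{3}$$
$$g^{\rm OR}(u,v)=\frac{u+v}2+\frac{(1-\omega)^2-f(\psi-\phi)\,f(\psi+\phi)}{8\omega}.\tag{4}$$

Let $W$ be the supremum of the difference in $\nu$ between two laws that satisfy the sensitivity assumption and give the same distribution of observed data. A difference $w$ in $\nu$ is a difference $w/\pi_c$ in $\Delta_c$.

**Proposition 3 (Width of the identified set).** *Assume A5.*

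*(i) Under A4-MR, for every $k\ge1$, the identified set for $\nu$ has width at most $\omega^m\,\mathrm E[Y_0]$. Equality holds for some law with $\mathrm E[Y_0]=1/\rho$.*

*(ii) Under A4-OR, with $r=\min(m,k)$,*
$$W\asymp\frac{\omega^r}{r\sqrt{1+r(1-\omega)}},$$
*where the constants in both directions are absolute.*

The unavoidable error is therefore positive, but it decays geometrically, while the losses in Proposition 1(ii) decay polynomially. The MR analysis needs only one control per set, whereas the OR analysis is limited by the smaller arm. As $\rho\to\infty$, the OR width becomes of order $1/r$.

## 5 Estimation

### 5.1 The estimator

Write $f(\theta)=\sum_{j\in\mathbb Z}f_je^{ij\theta}$. Lemma 3 gives these coefficients explicitly. For $r\ge1$, define
$$P_r^{\rm MR}:=v\Big\{\frac{1+\omega}2+\frac{1-\omega^2}2\sum_{j=1}^{r-1}(-\omega)^{j-1}\cos j\psi+\frac12(-\omega)^{r-1}\cos r\psi\Big\},$$
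$$P_r^{\rm OR}:=\frac{u+v}2+\frac1{8\omega}\Big\{(1-\omega)^2-\sum_{|j|+|l|\le r}f_jf_l\cos\big((j+l)\psi\big)\cos\big((l-j)\phi\big)\Big\}.$$
These are polynomials of bidegree at most $(r,1)$ and $(r,r)$. By Lemma 3 they are uniformly within $\varepsilon_r$ of $g$, where
$$\varepsilon_r^{\rm MR}:=\frac{\omega^r}2,\qquad \varepsilon_r^{\rm OR}:=\frac1{8\omega}\sum_{|j|+|l|>r}|f_jf_l|.$$

Our estimator $\hat\nu_r$ is the average of $\widehat P_r$ over the $N$ sets. It reduces to $\hat\nu^{\rm PI}$ as $\rho\to1$. Changing $\rho$ changes only the coefficients, so nothing is refitted.

For an example, take the MR with $\rho=3$ and $m=4$, in sets with $U=1/4$. The true departure from PI is $0.250V$. In expectation, $\hat\nu^{(0)}$ reports $0.165V$ and one bootstrap correction gives $0.214V$. The bias of $\hat\nu_4$ is below $0.003V$, whatever the value of $U$.

### 5.2 Minimax risk

High degrees can be costly in variance. The cost is measured by
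$$\lambda_{m,j}^2:=\frac{(m!)^2}{(m-j)!\,(m+j)!}\quad(j\le m),\qquad \lambda_{m,j}:=0\quad(j>m).$$
For the MR let $\Lambda_j:=\lambda_{m,j}$ and $d:=1$. For the OR let $\Lambda_j:=\lambda_{m,j}\lambda_{k,j}$ and $d:=2$. For $N\ge4$, choose the degree
$$r_N:=\max\{j\ge1:\ N\Lambda_j^2\ge1\},$$
which does not depend on $\rho$. Let $\mathcal R$ be the minimax root mean squared error for $\nu$ over all laws satisfying A5 and the sensitivity assumption.

**Proposition 4 (Minimax risk).** *There are positive constants $K_1,K_2$, depending only on $\rho$, such that for all $N\ge4$ and $m,k\ge1$, with $r=r_N$,*
$$K_1\big(N^{-1/2}+r^{-3/2}\omega^{r}\big)\ \le\ \mathcal R\ \le\ K_2\big(N^{-1/2}+r^{5}\omega^{r}\big).$$
*The estimator $\hat\nu_{r_N}$ satisfies the upper bound.*

*If $\omega<2^{-d}$, then $\mathcal R\asymp N^{-1/2}+W$ with constants depending only on $\rho$. This rate is attained by $\hat\nu_m$ for the MR and by $\hat\nu_{\min(m,k)}$ for the OR.*

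### 5.3 How large must the sets be?

Let $\delta:=\log(1/\omega)$ and $J(x):=\int_0^x\operatorname{artanh}(t)\,dt$, so that $J(1)=\log2$. Let $x^*$ be the largest $x\in(0,1]$ with $d\,J(x)\le\delta x$, and define
$$c^*:=\frac1{2\delta x^*}.$$

**Corollary 1 (Exact threshold).** *Suppose $m=k$ and $m/\log N\to c\in(0,\infty)$. Let $x(c)$ be the largest $x\in(0,1]$ with $2dc\,J(x)\le1$. Then*
$$\mathcal R=N^{-\min\{1/2,\ \delta c\,x(c)\}+o(1)}.$$
*If $c<c^*$, the exponent is below $1/2$ and no estimator is uniformly root-$N$ consistent. If $c>c^*$, then*
$$\hat\nu_{r_N}=\frac1N\sum_{i=1}^Ng(U_i,V_i)+o_p(N^{-1/2})$$
*uniformly over the model.*

Above the threshold, the estimator matches an oracle that knows every set's principal score and outcome mean.

*Remark 2 (Two regimes).* We have $x^*=1$ exactly when $\omega\le2^{-d}$, which means $\rho\le9$ for the MR and $\rho\le25/9$ for the OR. In this range $c^*=1/(2\delta)$, the value at which the identified set shrinks to width $N^{-1/2+o(1)}$. For example, $c^*\approx0.28$ at $\rho=2$. For larger $\rho$ there is a range of set sizes in which the identified set has width $o(N^{-1/2})$ and yet root-$N$ estimation is impossible. Since $J(x)\sim x^2/2$ near zero, $c^*\sim d\rho/16$ as $\rho\to\infty$.

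## 6 Other topics

### 6.1 Confidence intervals

Let $L_r$ be the difference between the largest and smallest possible values of $\widehat P_r$. By Hoeffding's inequality,
$$\hat\nu_r\pm\Big\{\varepsilon_r+L_r\sqrt{\log(2/\alpha)/(2N)}\Big\}$$
covers $\nu$ with probability at least $1-\alpha$, for every $N$.

### 6.2 Removing the bias by design

The obstruction in Proposition 3 comes from bounded set sizes. An investigator who controls recruitment can avoid it with fewer than two units per arm on average. Let $A_1:=P_1$ and $A_j:=P_j-P_{j-1}$ for $j\ge2$.

**Proposition 5 (Random set sizes).** *Modify A5 so that each set has $M$ treated and $M$ control members, where $M$ is drawn independently of everything else and $\mathrm P(M\ge l)=l^{-2}$ for $l=1,2,\dots$. For every $\rho$, under either sensitivity assumption, the statistic*
$$\sum_{j:\ j^4\le M}j^8\,\widehat A_j$$
*is bounded by a constant depending only on $\rho$ and has mean exactly $\nu$.*

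Its average over sets is thus unbiased and root-$N$ consistent. We have not tuned this design to make the variance small.

### 6.3 Recorded covariates

The lower bounds on risk remain valid if $X$ is recorded but its law and its relation to $(U,V)$ are unrestricted. To see this, let $X$ be uniform on $\{1,\dots,p\}$, and draw $(U,V)$ for each value independently from a mixing law $G$ used in the proofs. Let $p\to\infty$ with $N$ fixed. With probability tending to one no two sets share a value, in which case the labels carry no information. Also, $\nu$ converges in probability to $\int g\,dG$.

## 7 JOBS II illustration

We apply Proposition 2 to the outcome *work for pay*, using only Tables 1 and 2 of [1]. We treat their rounded estimates as population values, so the calculation ignores sampling error.

The weighted complier share is $0.552$. The PI-based control means are $0.611$ for compliers and $0.642$ for noncompliers, and the CACE is $14.3$ percentage points. Hence
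$$T\approx(0.337,\ 0.215,\ 0.288,\ 0.160),\qquad D\approx0.0541,\quad a\approx0.160,\quad b\approx0.215.$$

At $\rho=2$ we get $\bar h\approx0.039$, so the CACE is at least about $7.3$ points. Erasing the effect requires $h=0.143\times0.552$, and so an OR of at least $\rho_{\min}(h)\approx4.2$.

The analysis in [1] found that the CACE stays positive at $\rho=2$. Given the main analysis, that finding cannot be an artifact of attenuation, since it holds for every law of $(U,V)$ consistent with $T$.

## 8 Discussion

A sensitivity analysis for PI places greater demands on a design than the main analysis does. In small sets, existing estimators understate sensitivity, and part of the error cannot be removed. That part shrinks by a factor of about $\omega$ with each additional unit per arm. For moderate $\rho$, a few units per arm make it small without any nuisance model.

Three questions remain. For $\omega\ge2^{-d}$, the bounds in Proposition 4 differ by a power of $r_N$, although this does not affect Corollary 1. We have not treated the standardized mean difference analysis of [1], which also involves conditional variances. Finally, set indicators are only one instance of regression with many covariates. Apart from Proposition 2, our results do not cover general regression designs.

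# APPENDIX

Throughout, $\|\cdot\|$ is the supremum norm. Constants implied by $\lesssim$ and $\asymp$ are absolute in Appendices A and C, and may depend on $\rho$ in Appendices D and E.

## A Some lemmas

**Lemma 2 (Binary submodels).** *For any law $G$ on $[0,1]^2$ there is a law satisfying A4-OR with $(U,V)\sim G$. For any law $G$ on $[0,1]$ there is a law satisfying A4-MR with $U\sim G$ and $V=1/\rho$. In both cases $Y_0$ can be taken binary and $Y_1=0$. The distribution of the data then depends on $G$ only through its moments of bidegree at most $(m,k)$.*

**Lemma 3 (Approximation).** *We have $1\le f_0\le2$ and, for $j\ge1$, $f_j=f_{-j}=-\omega^j\zeta_j$, where*
$$\zeta_j:=\frac1\pi\int_0^1s^{j-3/2}\sqrt{(1-s)(1-\omega^2s)}\,ds\ \asymp\ \frac{\sqrt{1+j(1-\omega)}}{j^2}.\tag{5}$$
*In both models, $\|g-P_r\|\le\varepsilon_r$ and $\|A_j\|\lesssim\omega^{j-1}$. Moreover,*
$$\varepsilon_r^{\rm OR}\lesssim\frac{\omega^r}{r\sqrt{1+r(1-\omega)}},\tag{6}$$
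$$g^{\rm MR}-P_r^{\rm MR}=\frac{v(-\omega)^r}2\,\mathrm{Re}\Big\{z^r\frac{z+\omega}{1+\omega z}\Big\},\qquad z=e^{i\psi}.\tag{7}$$

**Lemma 4 (Binomial sampling).** *Let $\psi$ be uniform, $U=(1+\cos\psi)/2$, and $S\mid U\sim\mathrm{Bin}(m,U)$. Let $e_0=1$, $e_j(U)=\sqrt2\cos j\psi$ for $j\ge1$, and $h_j(S)=\mathrm E[e_j(U)\mid S]$.*

*(i) The $h_j$ are orthogonal, and $\mathrm E[h_j^2]=\lambda_{m,j}^2$.*

*(ii) If $P(u)$ has degree at most $j$, with $1\le j\le m$, then $\|\widehat P\|\le2j^2\|P\|/\lambda_{m,j}$. If $m\ge j^4$, then $\|\widehat P\|\le2\|P\|$.*

**Proof of Lemma 1.** We have $\rho-1=4\omega/(1-\omega)^2$, so $1+(\rho-1)u=|1+\omega e^{i\psi}|^2/(1-\omega)^2$. Hence
$$q(u)=\frac{(1+\omega)^2}{4\omega}-\frac{1-\omega^2}{4\omega}\cdot\frac{1-\omega^2}{|1+\omega e^{i\psi}|^2}.$$
The last factor is the Poisson kernel $1+2\sum_{j\ge1}(-\omega)^j\cos j\psi$. This gives (3).

Next let $x=\cos\psi$ and $y=\cos\phi$. Then $u+v-2uv=(1-xy)/2$ and $u-v=(x-y)/2$, so
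$$(1-\omega)^4\beta^2=(1-\omega^2)^2+4\omega^2(x^2+y^2)-4\omega(1+\omega^2)xy.$$
The numbers $\cos(\psi-\phi)$ and $\cos(\psi+\phi)$ have sum $2xy$ and product $x^2+y^2-1$. The right side therefore equals
$$\{1+\omega^2-2\omega\cos(\psi-\phi)\}\{1+\omega^2-2\omega\cos(\psi+\phi)\}=f^2(\psi-\phi)f^2(\psi+\phi).$$
Substituting in (2) gives (4). ∎

**Proof of Lemma 2.** Take $X=(U,V)$, and let $(C,Y_0)$ be binary with conditional means $U,V$ and $\mathrm P(C=Y_0=1\mid X)=g(U,V)$. For the OR this is a valid table because $uv\le g\le\min(u,v)$. For the MR it is valid because $\mu_{01}=1/\{1+(\rho-1)U\}$ and $\mu_{00}=\mu_{01}/\rho$ lie in $[0,1]$. Each data pattern has probability $\mathrm E[U^s(1-U)^{m-s}V^t(1-V)^{k-t}]$ for some $s,t$. ∎

**Proof of Lemma 3.**

*Part 1: The coefficients.* Write $(1-z)^{1/2}=\sum_nc_nz^n$. Then $c_0=1$, and the beta integral gives $c_n=-\pi^{-1}\int_0^1s^{n-3/2}(1-s)^{1/2}ds$ for $n\ge1$. Since $f(\theta)=(1-\omega e^{i\theta})^{1/2}(1-\omega e^{-i\theta})^{1/2}$,
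$$f_j=\omega^j\sum_{l\ge0}c_lc_{l+j}\omega^{2l}\qquad(j\ge0).$$
This gives $f_0\ge1$, and $f_0\le\|f\|\le2$. For $j\ge1$, inserting the integral for $c_{l+j}$ and summing over $l$ gives $f_j=-\omega^j\zeta_j$. Since $1-\omega^2s\asymp(1-\omega)+(1-s)$,
$$\zeta_j\asymp\sqrt{1-\omega}\;B(j-\tfrac12,\tfrac32)+B(j-\tfrac12,2)\asymp\sqrt{1-\omega}\;j^{-3/2}+j^{-2},$$
which is (5).

*Part 2: The OR.* We have
$$f(\psi-\phi)f(\psi+\phi)=\sum_{j,l}f_jf_l\,e^{i(j+l)\psi+i(l-j)\phi}.$$
By the symmetries $(j,l)\mapsto(l,j)$ and $(j,l)\mapsto(-l,-j)$, each exponential may be replaced by a product of cosines. Also $\max(|j+l|,|l-j|)=|j|+|l|$. So $P_r^{\rm OR}$ has the stated bidegree and is within $\varepsilon_r^{\rm OR}$ of $g^{\rm OR}$.

Suppose $|j|+|l|=n\ge1$. One index has absolute value at least $n/2$, and by (5) its $\zeta$ is $\lesssim\zeta_n$. Summing over the other index and using $f_0+\sum_j\zeta_j\lesssim1$, we get
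$$\sum_{|j|+|l|=n}|f_jf_l|\lesssim\omega^n\zeta_n.$$
By (5), $\zeta_n\lesssim\zeta_r(r/n)^{3/2}$ for $n\ge r$. Therefore
$$\varepsilon_r^{\rm OR}\lesssim\sum_{n>r}\omega^{n-1}\zeta_n\lesssim\omega^r\zeta_r\min\{r,(1-\omega)^{-1}\}\asymp\frac{\omega^r}{r\sqrt{1+r(1-\omega)}}.$$

*Part 3: The MR.* Summing the geometric tail of (3),
$$g^{\rm MR}-P_r^{\rm MR}=\frac v2(-\omega)^{r-1}\,\mathrm{Re}\Big\{z^r\Big(\frac{1-\omega^2}{1+\omega z}-1\Big)\Big\},$$
which is (7). The expression in braces in (7) has modulus one, so the error is at most $\omega^r/2$.

In both models $\varepsilon_r\lesssim\omega^r$, and the bound on $\|A_j\|$ follows by the triangle inequality. ∎

**Proof of Lemma 4.** (i) Here $U$ is Beta$(\frac12,\frac12)$, and the $e_j$ are its orthonormal polynomials. The operator $\mathcal Kp:=\mathrm E[\mathrm E\{p(U)\mid S\}\mid U]$ is self-adjoint. We have
$$\mathrm E[U^j\mid S]=\prod_{i=1}^j\frac{S+i-\frac12}{m+i},\qquad \mathrm E\Big[\prod_{i=1}^j(S+1-i)\,\Big|\,U\Big]=U^j\prod_{i=1}^j(m+1-i).$$
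So $\mathcal K$ maps $u^j$ to $\lambda_{m,j}^2u^j$ plus terms of lower degree. Self-adjointness then gives $\mathcal Ke_j=\lambda_{m,j}^2e_j$. Since $\mathrm E[h_jh_l]=\mathrm E[e_j\,\mathcal Ke_l]$, part (i) follows.

(ii) By completeness of the binomial family, $\widehat P$ is the only function of $S$ that is unbiased for $P$.

Suppose first that $m\ge j^4$. The operator $\mathcal BQ(u):=\mathrm E[Q(S/m)\mid U=u]$ maps polynomials of degree at most $j$ to such polynomials. Markov's inequality on $[0,1]$ states that $\|Q'\|\le2j^2\|Q\|$ for these polynomials. With Taylor's theorem it gives
$$\|\mathcal BQ-Q\|\le\frac{\|Q''\|}{8m}\le\frac{j^4}{2m}\|Q\|\le\frac12\|Q\|.$$
So $\mathcal B$ has an inverse of norm at most 2 on this space, and $\widehat P=(\mathcal B^{-1}P)(S/m)$. As $\lambda_{m,j}\le1$, both claims hold in this case.

Now suppose $m<j^4$. Writing $P=\sum_{l\le j}p_le_l$, we have $\widehat P=\sum_{l\le j}p_lh_l/\lambda_{m,l}^2$. Since $\lambda_{m,l}$ decreases in $l$, part (i) gives $\mathrm E[\widehat P^2]\le\|P\|^2/\lambda_{m,j}^2$. Because $\binom{2s}s4^{-s}\ge1/(2\sqrt s)$ for $s\ge1$,
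$$\mathrm P(S=s)=\binom{2s}s\binom{2m-2s}{m-s}4^{-m}\ge\frac1{2m}.$$
Hence $\|\widehat P\|\le\sqrt{2m}\,\|P\|/\lambda_{m,j}\le2j^2\|P\|/\lambda_{m,j}$. ∎

## B Proof for Section 3 – Attenuation

**Proof of Proposition 1.** The function $g^{\rm MR}$ is concave in $u$ and linear in $v$. For the OR,
$$\beta^2=\{(\rho-1)u+1-(\rho+1)v\}^2+4\rho v(1-v).$$
So $\beta$ is convex in $u$, and by symmetry in $v$. Hence $g^{\rm OR}$ is concave in each argument. We also have
$$g^{\rm MR}-uv=\frac{(\rho-1)u(1-u)v}{1+(\rho-1)u},\qquad g^{\rm OR}-uv=(\rho-1)(u-g^{\rm OR})(v-g^{\rm OR}),\tag{8}$$
the second being a rearrangement of A4-OR. Since $0\le u-g^{\rm OR}\le u$ and $0\le v-g^{\rm OR}\le1-u$, both differences lie between $0$ and $(\rho-1)u(1-u)$.

(i) The original sampling step, and each resampling step, replaces the two arguments of $g$ by conditionally independent variables whose means are the previous values. Jensen's inequality, applied to one argument at a time, shows that the mean of $g$ cannot increase. The mean of $uv$ is unchanged, and the mean of $u(1-u)$ is multiplied by $1-1/m$. This proves the inequalities, and gives
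$$0\le\hat\nu^{(j)}-\hat\nu^{\rm PI}\le(\rho-1)(1-1/m)^j/4.$$

(ii) By (8), the slope of $g$ at $\rho=1$ is $u(1-u)v$ for the MR and $u(1-u)v(1-v)$ for the OR. The difference quotients are bounded, so we may differentiate under the expectation. Each of the $j+1$ sampling steps multiplies the mean slope by $\kappa$. Finally,
$$\sum_{l=0}^j(-1)^l\binom{j+1}{l+1}\kappa^{l+1}=1-(1-\kappa)^{j+1}.\qquad∎$$

## C Proofs for Section 4 – Identification

**Proof of Proposition 2.** Call a nonnegative $2\times2$ table $R$ *rank one* if $R_{11}R_{00}=R_{10}R_{01}$. For such a table, let $H(R)$ be the unique root in $[0,\min(R_{10},R_{01})]$ of
$$(R_{11}+h)(R_{00}+h)=\rho(R_{10}-h)(R_{01}-h).$$
The function $H$ is homogeneous of degree one, and vanishes if $R$ has a zero entry. Let
$$R(u,v):=\big(uv,\ u(1-v),\ (1-u)v,\ (1-u)(1-v)\big).$$
Then A4-OR gives
$$\nu-\nu^{\rm PI}=\mathrm E[H(R(U,V))]\ge0,\qquad \mathrm E[R(U,V)]=T.$$

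*Part 1: $\log H$ is concave in logarithmic coordinates.* Write a positive rank one table as
$$(R_{11},R_{10},R_{01},R_{00})=e^s(e^{x_1},e^{x_2},e^{-x_2},e^{-x_1}).$$
Substituting $h=e^{s-\gamma}$, with $\gamma>0$, in the defining equation gives $\log H=s-\gamma(x_1,x_2)$, where
$$\cosh\gamma=z:=w_1\cosh x_1+w_2\cosh x_2,\qquad w_1=\frac1{\rho-1},\quad w_2=\frac\rho{\rho-1}.$$
Note that $w_1+w_2>1$. Along a line with direction $(\xi_1,\xi_2)$, we have $z'=\sum w_i\xi_i\sinh x_i$ and $z''=\sum w_i\xi_i^2\cosh x_i$. Two applications of the Cauchy–Schwarz inequality give
$$(z')^2\le z''\Big(z-\sum_i\frac{w_i}{\cosh x_i}\Big)\le z''\Big(z-\frac{(w_1+w_2)^2}z\Big)\le z''\,\frac{z^2-1}z.$$
Hence $\gamma''=\{z''(z^2-1)-z(z')^2\}/(z^2-1)^{3/2}\ge0$, so $\gamma$ is convex.

*Part 2: The maximum of $H(R)$ over rank one tables $R\le T$ is $\bar h$.* A value of $s$ is feasible exactly when $e^{2s}\le D$. The function $\gamma$ increases in $|x_1|$ and $|x_2|$. Given $s$, the best choices are therefore the smallest feasible ones,
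$$|x_1|=\{s-\log\min(T_{11},T_{00})\}_+,\qquad |x_2|=\{s-\log\min(T_{10},T_{01})\}_+.$$
For $x_1,x_2\ge0$, both partial derivatives of $\gamma$ are nonnegative. Their sum is $(\sum w_i\sinh x_i)/\sqrt{z^2-1}$, which is at most one because
$$z^2-\Big(\sum_iw_i\sinh x_i\Big)^2=w_1^2+w_2^2+2w_1w_2\cosh(x_1-x_2)>1.$$
So the optimized value of $s-\gamma$ is nondecreasing in $s$, and it is largest at $e^{2s}=D$. The maximizer $R^*$ has diagonal entries $a,D/a$ and off-diagonal entries $b,D/b$, in some order. Thus $H(R^*)=\bar h$.

*Part 3: The upper bound.* By Part 1, the problem in Part 2 maximizes a concave function of $(s,x_1,x_2)$ under the linear constraints $\log R_{ij}\le\log T_{ij}$. These hold strictly for small $s$. By Lagrange duality there are $\theta_{ij}\ge0$ such that
$$\log H(R)\le\log\bar h+\sum_{i,j}\theta_{ij}\log(R_{ij}/T_{ij})$$
for *every* positive rank one table. Letting $s\to\pm\infty$ shows that $\sum\theta_{ij}=1$. The arithmetic–geometric mean inequality now gives
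$$H(R)\le\bar h\sum_{i,j}\theta_{ij}R_{ij}/T_{ij},$$
and this also holds when $R$ has a zero entry. Taking expectations at $R=R(U,V)$ yields $\nu-\nu^{\rm PI}\le\bar h$.

*Part 4: Sharpness.* Write $R^*=pR(u^*,v^*)$ with $p=\sum R^*_{ij}$. For $t\in[0,1]$, let $G$ put mass $tp$ at $(u^*,v^*)$ and mass $T_{ij}-tR^*_{ij}$ at each corner $(i,j)$ of the square. This law has table $T$ and gives $\nu-\nu^{\rm PI}=t\bar h$. Lemma 2 completes the proof. ∎

**Proof of Proposition 3.**

*Part 1: The MR.* The quantity $\mathrm E[P_m^{\rm MR}(U,V)]$ is identified. By (7), it is within $\omega^m\mathrm E[Y_0]/2$ of $\nu$. This gives the upper bound.

Take $r=m$ in (7). As $\psi$ runs from $0$ to $\pi$, the argument of the expression in braces runs continuously from $0$ to $(m+1)\pi$. So the approximation error alternates between $\pm v\omega^m/2$ at $m+2$ ordered values of $u$. The weights of the $(m+1)$th divided difference at these points alternate in sign and annihilate polynomials of degree at most $m$. Their positive and negative parts, once normalized, are two probability laws with the same first $m$ moments. By Lemma 2, these laws give the same data distribution, with $V=1/\rho$. Their values of $\nu$ differ by $\omega^m/\rho$.

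*Part 2: The OR.* The quantity $\mathrm E[P_r^{\rm OR}(U,V)]$ is identified, so $W\le2\varepsilon_r^{\rm OR}$ and (6) gives the upper bound.

For the lower bound, let $\langle\cdot\rangle$ denote the average over $(\psi,\phi)$ uniform on the torus. By (4), for $n\ge1$,
$$\big\langle g^{\rm OR}\cos n(\psi\pm\phi)\big\rangle=-\frac{f_0f_n}{8\omega}=\frac{f_0}8\,\omega^{n-1}\zeta_n.\tag{9}$$
Let $L:=\min\{r,\lfloor1/(1-\omega)\rfloor\}$, and let $F_L(\theta):=\sum_{|l|<L}(1-|l|/L)e^{il\theta}\ge0$ be the Fejér kernel. The two functions
$$F_L(\psi-\phi)\big\{1\pm\cos\big((r+L)(\psi-\phi)\big)\big\}$$
are probability densities on the torus. Their difference is
$$2\sum_{|l|<L}(1-|l|/L)\cos\big((r+L+l)(\psi-\phi)\big).$$
Each term has frequency greater than $r=\min(m,k)$ in both $\psi$ and $\phi$, so it is orthogonal to every polynomial of bidegree at most $(m,k)$. By Lemma 2, the two induced laws of $(U,V)$ give the same data distribution.

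Now apply (9) and keep the terms with $l\le0$, whose weights sum to $(L+1)/2$. Since $\zeta_n$ decreases in $n$,
$$W\ge\frac L8\,\omega^{r+L-1}\zeta_{r+L}.$$
Here $\omega^{L-1}\ge\omega^{\omega/(1-\omega)}\ge e^{-1}$, $\zeta_{r+L}\asymp\zeta_r$, and $L\asymp r/\{1+r(1-\omega)\}$. Together with (5), this gives the lower bound. ∎

## D Proofs for Section 5 – Estimation

**Proof of Proposition 4.**

*Part 1: The upper bound.* The statistic $\widehat A_j$ is affine in each control outcome, so its supremum norm is attained at binary outcomes. Apply Lemma 4(ii) in $u$ and, for the OR, also in $v$. With Lemma 3, this gives
$$\|\widehat A_j\|\lesssim j^4\omega^j/\Lambda_j.\tag{10}$$
Next,
$$-\log\lambda_{m,j}=\sum_{i=1}^j\operatorname{artanh}\frac{2i-1}{2m+1}.\tag{11}$$
Since $\operatorname{artanh}(x)/x$ is increasing and $\sum_{i\le j}(2i-1)=j^2$, the ratio $-j^{-2}\log\Lambda_j$ is nondecreasing in $j$.

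Let $r=r_N$ and $\eta:=\sqrt N\omega^r$. For $j\le r$, put $x=j/r$. Then $1/\Lambda_j\le\Lambda_r^{-x^2}\le N^{x^2/2}$, so
$$\frac{\omega^j}{\Lambda_j}\le\omega^{j(1-x)}\eta^{x^2}=\big(\omega^{j/(1+x)}\big)^{1-x^2}\eta^{x^2}\le\omega^{j/2}+\eta.\tag{12}$$
Summing (10) over $j\le r$ gives $\|\widehat P_r\|\lesssim1+r^5\eta$. The standard deviation of $\hat\nu_r$ is therefore $\lesssim N^{-1/2}+r^5\omega^r$. Its bias is at most $\varepsilon_r\lesssim\omega^r$.

*Part 2: The lower bound.* We use the submodels of Lemma 2. Under the baseline law the angles are independent and uniform. Under the alternative they have density $1+t\cos n\psi\cos n\phi$ for the OR, or $1+t\cos n\psi$ for the MR, where $0<t\le1$.

The numbers of treated compliers and of control events are sufficient for one set. By Lemma 4(i), the $\chi^2$ divergence between the two data distributions for one set is $t^2\Lambda_n^2/2^d$. If $Nt^2\Lambda_n^2\le1$, the divergence for $N$ sets is at most $e^{1/2}-1$, so the total variation distance is below $1/2$. Le Cam's two-point argument then shows that $\mathcal R$ is at least a quarter of the difference in $\nu$. By (9) and (3), this difference is
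$$\frac{tf_0}8\,\omega^{n-1}\zeta_n\quad\text{(OR)},\qquad \frac{t(1-\omega^2)}{4\rho}\,\omega^{n-1}\quad\text{(MR)}.$$
Taking $n=r_N+1$ and $t=1$ gives $\mathcal R\gtrsim r_N^{-3/2}\omega^{r_N}$, by (5). Taking $n=1$ and $t=N^{-1/2}$ gives $\mathcal R\gtrsim N^{-1/2}$.

*Part 3: The case $\omega<2^{-d}$.* By (11), $\lambda_{m,j}\ge\lambda_{j,j}=\binom{2j}j^{-1/2}\ge2^{-j}$ for $j\le m$. So (10) gives $\|\widehat A_j\|\lesssim j^4(2^d\omega)^j$, which is summable. The estimator of full degree thus has standard deviation $\lesssim N^{-1/2}$. Its bias is $\lesssim W$ by Lemma 3 and Proposition 3. Conversely, $\mathcal R\ge W/2$ by the definition of $W$, and $\mathcal R\gtrsim N^{-1/2}$ by Part 2. ∎

**Proof of Corollary 1.** By Stirling's formula, $-m^{-1}\log\lambda_{m,j}\to J(x)$ whenever $j\le m$ and $j/m\to x\in[0,1]$. Since $J$ is continuous and strictly increasing, $r_N/m\to x(c)$. So $\omega^{r_N}=N^{-\delta c\,x(c)+o(1)}$, and Proposition 4 gives the exponent.

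The product $c\,x(c)$ equals $c$ while $x(c)=1$. After that it equals $x/\{2dJ(x)\}$ at $x=x(c)$. Since $J(x)/x$ is strictly increasing, $c\,x(c)$ is strictly increasing in $c$. The definition of $x^*$ gives $x(c^*)=x^*$, so $\delta c^*x(c^*)=1/2$. This identifies the threshold. For $c<c^*$, the two-point argument bounds error probabilities as well as risk, and so rules out uniform root-$N$ consistency.

Let $c>c^*$. Then $r_N^5\eta\to0$, and the conditional bias of $\widehat P_{r_N}$ given $X$ is $o(N^{-1/2})$. For fixed $j_0$, the statistic $\widehat P_{j_0}$ is a two-sample U-statistic with a fixed bounded kernel, so its conditional variance is $O(1/m)$. By (10) and (12),
$$\|\widehat P_{r_N}-\widehat P_{j_0}\|\lesssim\sum_{j>j_0}j^4\omega^{j/2}+r_N^5\eta.$$
Letting $N\to\infty$ and then $j_0\to\infty$ shows that $\mathrm{var}(\widehat P_{r_N}\mid X)\to0$ uniformly. Because the sets are independent, $\hat\nu_{r_N}-N^{-1}\sum_ig(U_i,V_i)$ has mean square $o(1/N)$, uniformly over the model. ∎

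## E Proof for Section 6 – Random set sizes

**Proof of Proposition 5.** When $M\ge j^4$, Lemma 4(ii) applied in each arm and Lemma 3 give $\|\widehat A_j\|\le4\|A_j\|\lesssim\omega^j$. So the statistic is bounded by a constant multiple of $\sum_jj^8\omega^j<\infty$.

On the event $M\ge j^4$ we have $\mathrm E[\widehat A_j\mid X,M]=A_j(U,V)$. This event is independent of $X$ and has probability $j^{-8}$. By dominated convergence, the conditional mean of the statistic given $X$ is $\sum_jA_j(U,V)=g(U,V)$. Its mean is therefore $\nu$. ∎
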